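\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}{\alpha_{\mathrm{var}}}
\newcommand{\as}{\alpha_\star}
\newcommand{\ac}{\alpha_{\mathrm c}}

\begin{document}

\title{The Sharp Step-Size Threshold for the Minary Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Minary process is a random affine recursion that updates $k$ of the $m$ columns of a matrix at each step. Connor and Defant proved that it converges in distribution for step sizes $\alpha<2/3$, and they found its limiting mean. We show that the transition from convergence to almost sure exponential divergence occurs at $\min\{2(k+1)/(k+3),\,m/k\}+o(1)$ as $m\to\infty$, uniformly in $k$. For fixed $k$, we locate this transition to within $O(m^{-2})$, and we do the same for the step size at which any given moment of the stationary law becomes infinite. For all $m>k\geq2$, we determine exactly when the process has a limit of finite variance, and we compute the total variance in closed form.
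\end{abstract}

\maketitle

\section{Introduction}

A system that corrects itself through feedback must choose how strongly to react. Weak corrections make it slow, and strong corrections can make it unstable. In the Minary framework of Connor and Defant \cite{CD}, the strength is a step size $\alpha$. The corrections are applied to a memory matrix $\Delta^{(t)}$, in $k$ randomly chosen columns out of $m$.

The main theorem of \cite{CD} says that $\Delta^{(t)}$ converges in distribution when $0<\alpha<2/3$, and it identifies the limiting expectation. A footnote there indicates that any $\alpha<1$ could be allowed. Beyond $1$, a different approach is needed: every update expands some direction, so stability depends on how noncommuting random matrices interact.

We find out how far the theorem extends. The answer is governed by
\[
\as=\frac{2(k+1)}{k+3}\qquad\text{and}\qquad \ac=\min\left\{\as,\frac mk\right\}.
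\]
The two terms in the minimum reflect two instabilities. Above $\as$, an update increases the norm of an error concentrated in one active column. Above $m/k$, the sum of the errors over all columns oscillates with growing amplitude. Theorem~\ref{thm:threshold} shows that $\ac$ is the sharp threshold for large $m$, whatever the value of $k$. It builds on Theorem~\ref{thm:variance}, which is exact for each $m$, and on Theorem~\ref{thm:window}, which resolves the transition on the scale $1/m$.

\section{Definitions}

\subsection{Convergence} We say that the process \emph{converges} if it has a unique stationary law $\pi$ and $\Delta^{(t)}$ tends to $\pi$ in distribution from every initial matrix.

\subsection{Divergence} We say that the process \emph{diverges} if, from every initial matrix, we have $\liminf_{t}t^{-1}\log\norm{\Delta^{(t)}}>0$ almost surely. Throughout, $\norm\cdot$ is the Euclidean norm on vectors and the Frobenius norm on matrices.

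\section{Related Works}

\subsection{Random Affine Recursions} The proof in \cite{CD} applies a theorem of Diaconis and Freedman \cite{DF} to blocks of nonexpanding updates. For irreducible affine recursions, Bougerol and Picard \cite{BP} characterized stationarity by the negativity of the top Lyapunov exponent. Kesten \cite{Kesten} related the tails of the stationary law to moments of the matrix products. These criteria leave the exponents to be determined in each model.

\subsection{Linear Stochastic Approximation} The Minary process is a linear stochastic approximation scheme with constant step size. For such schemes, error bounds and Gaussian approximations are known when the step size is sufficiently small; see \cite{LS,Durmus,Wang}.

\subsection{Stability Thresholds} G\"urb\"uzbalaban, \c Sim\c sekli, and Zhu \cite{GSZ} describe three regimes for stochastic gradient descent: finite variance, infinite variance, and instability. The same picture appears here. Their explicit formulas rely on isotropic Gaussian data, for which the growth in one step does not depend on the current direction. Valeyre \cite{Valeyre} studies the critical step size for the mean error of a linear neuron. Shi, Proutiere, Johansson, and Johansson \cite{Shi} give conditions for convergence and divergence of pairwise gossip with repulsive links.

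\subsection{The Remaining Gap} We know of no improvement of \cite[Theorem~5.1]{CD}. The Minary matrices have only permutation symmetry, so their growth in one step does depend on the direction. Most of our work goes into controlling that direction. The general tools we use for this, drift inequalities and perturbed test functions \cite{Kushner}, are classical.

\section{Mathematical Formalism}

Fix integers $n\geq1$ and $2\leq k\leq m-1$, a competency matrix $C\in[0,1]^{n\times m}$, and a step size $\alpha>0$. Write $\overline C_{i,\cdot}$, $\overline C_{\cdot,j}$, and $\overline{\overline C}$ for the row, column, and overall averages of $C$. Put
\[
\Gamma_{i,j}=C_{i,j}-\overline C_{i,\cdot}-\overline C_{\cdot,j}+\overline{\overline C}.
\]
We call $C$ \emph{nonadditive} if $\Gamma\neq0$.

Let $S^{(1)},S^{(2)},\ldots$ be independent uniformly random $k$-subsets of $[m]=\{1,\ldots,m\}$. The external signals of the Minary framework cancel from the memory update \cite[Equations (5) and (8)]{CD}, so we may define the process as follows. The initial matrix $\Delta^{(0)}\in\R^{n\times m}$ is arbitrary. At time $t$, columns outside $S^{(t)}$ are unchanged, and for $j\in S^{(t)}$,
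\[
\Delta^{(t)}_{i,j}=(1-\alpha)\Delta^{(t-1)}_{i,j}+\frac\alpha k\sum_{l\in S^{(t)}}\left(C_{i,l}-\overline C_{\cdot,l}-\Delta^{(t-1)}_{i,l}+\overline\Delta^{(t-1)}_{\cdot,l}\right).
\]

The column average $\overline\Delta_{\cdot,j}$ is multiplied by $1-\alpha$ whenever $j$ is chosen. To describe the rest of the matrix, fix a row $i$ and define vectors $y^{(t)},c\in\R^m$ by $y^{(t)}_j=\Delta^{(t)}_{i,j}-\overline\Delta^{(t)}_{\cdot,j}$ and $c_j=C_{i,j}-\overline C_{\cdot,j}$. Let $D^S$ be the orthogonal projection onto the coordinates in $S$, and let $P^S$ be the orthogonal projection onto the span of the indicator vector of $S$. Then
\begin{equation}\label{eq:row}
y^{(t)}=\Phi^{S^{(t)}}(y^{(t-1)}),\qquad \Phi^S(y)=Q^Sy+\alpha P^Sc,\qquad Q^S=I-\alpha(D^S+P^S).
\end{equation}
The symmetric matrix $Q^S$ has eigenvalues $1$, $1-\alpha$, and $1-2\alpha$, with multiplicities $m-k$, $k-1$, and $1$. We omit the superscript when $S$ is uniformly random.

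Let $p_l$ be the probability that $S$ contains $l$ given indices (with $p_l=0$ for $l>k$), and set
\[
q=\frac{k-1}{m-1},\qquad r=\frac{1-q}{k}.
\]
Thus $p_1=k/m$, $p_2=p_1q$, $q<p_1$, and $mq=k(1-r)$. With $\one$ the all-ones vector,
\begin{equation}\label{eq:means}
\E D=p_1I,\qquad \E P=p_1\left(rI+\frac qk\one\one^\top\right).
\end{equation}
Given $y\in\R^m$, we use the abbreviations
\[
s=s(y)=\sum_{j=1}^m y_j,\qquad T=\sum_{j\in S}y_j,\qquad X=\sum_{j\in S}y_j^2.
\]
As in \cite{CD}, expanding $Q^2$ by means of $(D+P)^2=D+3P$ gives the first of the identities
\begin{equation}\label{eq:step}
\norm{Qy}^2=\norm y^2-\alpha(2-\alpha)X+\frac{\alpha(3\alpha-2)}kT^2,\qquad s(Qy)=s-2\alpha T.
\end{equation}
The second is immediate from the definition of $Q$.

Finally, let $\Pi_t=Q^{S^{(t)}}\cdots Q^{S^{(1)}}$, and define
\[
\gamma_0=\lim_{t\to\infty}\frac1t\E\log\norm{\Pi_t},\qquad \gamma_\nu=\lim_{t\to\infty}\frac1{\nu t}\log\E\norm{\Pi_t}^\nu\quad(\nu>0).
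\]
These limits exist in $[-\infty,\infty)$ by subadditivity, and $\gamma_\nu$ is nondecreasing in $\nu\geq0$ by Jensen's inequality. For $\alpha\geq2$ we have $|\det Q|\geq3$, so
\begin{equation}\label{eq:det}
\gamma_0\geq(\log3)/m>0\qquad\text{whenever }\alpha\geq2.
\end{equation}

\section{Exponential Moving Average Limits}

Consider the convex quadratic
\[
F(\alpha)=(2-\alpha)(1-q\alpha)-r(3\alpha-2).
\]
It satisfies $F(1)=(k-1)r>0$, $F(2)<0$, and $F(1/q)<0$. Its smaller root $\av$ therefore lies in $(1,\min\{2,1/q\})$, and $F\leq0$ on $[\av,1/q]$. Define $U\in\R^{n\times m}$ by
\[
U_{i,j}=\frac12\left(\overline C_{i,\cdot}-\overline{\overline C}\right)+\frac r{1+r}\Gamma_{i,j}.
\]
This is the limiting mean found in \cite{CD}, where $r/(1+r)$ is called $\eta_{m,k}$.

\begin{theorem}\label{thm:variance}
If $0<\alpha<\av$, then the process converges, $\E\Delta^{(t)}\to U$, and
\[
\lim_{t\to\infty}\E\norm{\Delta^{(t)}-U}^2=\frac{\alpha r(1-r)\bigl(4(1-q\alpha)+q(1-r)(3\alpha-2)\bigr)}{4(1+r)^2F(\alpha)}\norm\Gamma^2.
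\]
These limits are the mean and total variance of $\pi$. If $\alpha\geq\av$ and $C$ is nonadditive, then no stationary law has a finite second moment.
\end{theorem}

The proof uses a quadratic form whose expected increment is a multiple of $\norm y^2$. For $\alpha<1/q$, set
\[
a=\alpha(2-\alpha),\qquad b=\frac{\alpha(3\alpha-2)}{k(1-q\alpha)},\qquad w=\frac{bq}{4\alpha},\qquad N(y)=\norm y^2+w\,s(y)^2.
\]

\begin{lemma}\label{lem:N}
For $0<\alpha<1/q$, the form $N$ is positive definite, and
\begin{align}
N(Qy)-N(y)&=-aX+bT(T-qs),\label{eq:Nstep}\\
\E N(Qy)-N(y)&=\rho\norm y^2,\qquad\text{where }\rho=p_1\bigl(b(1-q)-a\bigr)=-\frac{\alpha p_1F(\alpha)}{1-q\alpha}.\label{eq:Nmean}
\end{align}
\end{lemma}

\begin{proof}
We have $mw=(3\alpha-2)(1-r)/(4(1-q\alpha))$. This is nonnegative if $\alpha\geq2/3$, and otherwise it is at least $-(2-3\alpha)/(4(1-\alpha))\geq-1/2$. Since $s^2\leq m\norm y^2$, the form is positive definite. By \eqref{eq:step}, the increment of $\norm y^2$ is $-aX+b(1-q\alpha)T^2$, and the increment of $ws^2$ is $bqT(\alpha T-s)$. Their sum is \eqref{eq:Nstep}. For \eqref{eq:Nmean}, substitute $\E X=p_1\norm y^2$, $\E T=p_1s$, and $\E T^2=p_1((1-q)\norm y^2+qs^2)$.
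\end{proof}

We also need to translate the signs of the exponents into statements about the process. The arguments are standard (compare \cite{BP}) and rest on the following result.

\begin{theorem}[Furstenberg--Kesten \cite{FKe}; Furstenberg--Kifer \cite{FKi}]\label{thm:FK}
Let $M_1,M_2,\ldots$ be i.i.d.\ real $d\times d$ matrices taking finitely many values, and let $\lambda=\lim_t t^{-1}\E\log\norm{M_t\cdots M_1}$. Then $t^{-1}\log\norm{M_t\cdots M_1}\to\lambda$ almost surely. If the matrices are invertible, there is a subspace $L\neq\R^d$, invariant under all of them, such that $t^{-1}\log\norm{M_t\cdots M_1v}\to\lambda$ almost surely for each $v\notin L$.
\end{theorem}

\begin{lemma}\label{lem:dictionary}
The following statements hold.
\begin{enumerate}
\item[(a)] If $\gamma_\nu<0$, then the process converges. If also $\nu>0$, then there are random matrices with the laws of the $\Delta^{(t)}$ that converge in $L^\nu$.
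\item[(b)] If $\alpha>1$ and $y\neq0$, then $t^{-1}\E\log\norm{\Pi_ty}\to\gamma_0$.
\item[(c)] If $\gamma_0>0$ and $C$ is nonadditive, then the process diverges.
\item[(d)] If $\nu>0$, $\gamma_\nu>0$, and $C$ is nonadditive, then no stationary law has a finite moment of order $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\gamma_0<0$, so $\alpha<2$ by \eqref{eq:det}. Hence the column averages stay bounded and tend to $0$ almost surely. Reversing the order of $S^{(1)},\ldots,S^{(t)}$ preserves these averages and the law of $\Delta^{(t)}$. It replaces each $y^{(t)}$ by
\[
\Pi_t^\top y^{(0)}+\alpha\sum_{l=1}^t\Pi_{l-1}^\top P^{S^{(l)}}c.
\]
This converges almost surely by Theorem~\ref{thm:FK}. If $\nu>0$, it converges in $L^\nu$ as well, because $\E\norm{\Pi_t}^\nu$ decays exponentially. The limit does not depend on $\Delta^{(0)}$ and the updates are continuous, so the limit law is the unique stationary law.

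(b) Suppose a nonzero subspace is invariant under every $Q^S$. It is then invariant under $D^S+P^S$ and its square $D^S+3P^S$, and hence under $D^S$ and $P^S$. Since $k<m$, the product of the $D^S$ over all $S\ni j$ is the projection onto the basis vector $e_j$. So the subspace contains some $e_j$. Applying $P^S$ with $j,l\in S$ and projecting again shows that it contains every $e_l$. Thus $L=\{0\}$ in Theorem~\ref{thm:FK}, and bounded convergence gives (b).

For the remaining parts, choose a row in which $\Gamma$ is nonzero, so that $c$ is not constant. We claim that $\R^m$ is the only nonempty affine subspace invariant under every $\Phi^S$. By the preceding paragraph, any other one is a single point $y$, and then $D^Sy=P^S(c-y)$ for all $S$. This makes $y$ constant on each $S$, and hence constant. Then $c$ has the same average on every $k$-set, so $c$ is constant, a contradiction.

(c) We must have $\alpha>1$, since otherwise every $Q^S$ is nonexpanding. Apply Theorem~\ref{thm:FK} to the invertible matrices
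\[
\begin{pmatrix}Q^S&\alpha P^Sc\\0&1\end{pmatrix},
\]
whose exponent is at least $\gamma_0$. The set $\{y:(y,1)\in L\}$ is an invariant affine subspace different from $\R^m$, so it is empty. Therefore $(y^{(t)},1)$ grows exponentially from every starting point.

(d) Suppose such a stationary law exists, and let $y,y'$ be independent samples of the chosen centered row. The support of their law is invariant under every $\Phi^S$, so its affine hull is $\R^m$. The function $M\mapsto\E\norm{M(y-y')}^\nu$ is thus continuous, homogeneous, and positive for $M\neq0$. It is consequently at least $K^{-1}\norm M^\nu$ for some $K>0$. Run the recursion from $y$ and $y'$ with the same sets. Stationarity gives
\[
K^{-1}\E\norm{\Pi_t}^\nu\leq\E\norm{\Pi_t(y-y')}^\nu\leq2^{\nu+1}\E\norm y^\nu
\]
for all $t$, contradicting $\gamma_\nu>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $y_\star$ and $g$ be the $i$-th rows of $U$ and $\Gamma$, viewed as column vectors. In the variable $z=y-y_\star$, the update \eqref{eq:row} is
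\begin{equation}\label{eq:z}
z\longmapsto Qz+\alpha\zeta,\qquad \zeta=\frac{(P-rD)g}{1+r}.
\end{equation}
Since $s(g)=0$, equation \eqref{eq:means} gives
\begin{equation}\label{eq:zeta}
\E\zeta=0,\qquad \E\norm\zeta^2=\frac{p_1r(1-r)}{(1+r)^2}\norm g^2,\qquad \E s(\zeta)^2=k(1-r)\E\norm\zeta^2.
\end{equation}
Suppose $z$ has a stationary law with finite second moment and is independent of $S$. The matrix $I-\E Q$ is positive definite, so $\E z=0$. Cross terms between $Qz$ and $\zeta$ therefore have mean zero. If $\alpha<1/q$, stationarity and \eqref{eq:Nmean} yield
\begin{equation}\label{eq:balance}
\frac{\alpha p_1F(\alpha)}{1-q\alpha}\,\E\norm z^2=\alpha^2\E N(\zeta)=\alpha^2\bigl(1+wk(1-r)\bigr)\E\norm\zeta^2.
\end{equation}

If $\alpha<\av$, then $\rho<0$, so Lemma~\ref{lem:N} gives $\E N(Qy)\leq\lambda N(y)$ for some $\lambda<1$ and all $y$. Hence $\gamma_2<0$. By Lemma~\ref{lem:dictionary}(a), the process converges together with its first two moments. The limiting mean is $U$ because $\E z=0$. Substituting \eqref{eq:zeta} into \eqref{eq:balance} and summing over rows gives the variance.

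Now take a row with $g\neq0$. For $\av\leq\alpha<1/q$, the left side of \eqref{eq:balance} is nonpositive and the right side is positive, which is impossible. For $\alpha\geq1/q$, equation \eqref{eq:step} gives
\[
\E s(Qy)^2=s^2+4\alpha p_1\bigl(\alpha(1-q)\norm y^2+(q\alpha-1)s^2\bigr)\geq s^2.
\]
Stationarity would then force $\E s(z)^2\geq\E s(z)^2+\alpha^2\E s(\zeta)^2$, which is also impossible.
\end{proof}

The formula for the mean persists past $\av$. The eigenvalues of $\E Q$ are $1-2\alpha p_1$ and $1-\alpha p_1(1+r)$, and the expected column averages are multiplied by $1-\alpha p_1$ at each step. By \eqref{eq:z},
\begin{equation}\label{eq:meanlimit}
\E\Delta^{(t)}\to U\qquad\text{whenever }0<\alpha<m/k.
\end{equation}

\section{The Critical Window}

We next fix $k$ and let $m$ grow. For $\nu\geq0$, define
\[
\chi_{k,\nu}=\frac{4k(k-1)\bigl(11+6k-k^2-4(k+1)\nu\bigr)}{(k+3)^4}.
\]

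\begin{theorem}\label{thm:window}
Fix $k\geq2$ and $\nu\geq0$. There are constants $K$ and $m_0$, depending only on $k$ and $\nu$, such that the following hold for all $m\geq m_0$.
\begin{enumerate}
\item[(a)] If $0<\alpha\leq\as+\chi_{k,\nu}/m-K/m^2$, then the process converges, $\E\Delta^{(t)}\to U$, and $\pi$ has a finite moment of order $\nu$.
\item[(b)] Suppose $\alpha\geq\as+\chi_{k,\nu}/m+K/m^2$ and $C$ is nonadditive. If $\nu=0$, then the process diverges. If $\nu>0$, then no stationary law has a finite moment of order $\nu$.
\end{enumerate}
\end{theorem}

In the lemmas of this section, $\alpha\in[1,2]$ and $m$ is sufficiently large. Implied constants may depend on $k$ and $\nu$, but not on $m$, $\alpha$, or $y$. We have $p_l=O(m^{-l})$, $1/k\leq b=O(1)$, and $0\leq mw=O(1)$. For $y\neq0$, put
\[
h(y)=\frac{\sum_jy_j^4}{N(y)^2}+\frac{s(y)^2}{mN(y)}\in(0,2].
\]
This scale-invariant quantity is small when $y$ is spread over many coordinates and nearly orthogonal to $\one$.

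In all one-step estimates we normalize $N(y)=1$ and write $h=h(y)$. Then $(1+mw)^{-1}\leq\norm y^2\leq1$. Since $\sum_jy_j^4\geq\norm y^4/m$, we have
\begin{equation}\label{eq:hfacts}
s^2\leq m,\qquad \frac{1+s^2}m=O(h),\qquad \norm y^2=1-ws^2=1+O(h).
\end{equation}
Set $Z=T^2-X$, $W=Z-qsT$, and $\kappa=b-a$. By \eqref{eq:Nstep},
\begin{equation}\label{eq:xi}
\xi:=N(Qy)-1=\kappa X+bW,\qquad \kappa=\frac{\alpha(k+3)}k(\alpha-\as)+O(m^{-1}).
\end{equation}
Because $T^2\leq kX\leq k$, all of these random variables are $O(1)$. Also $1+\xi\geq(\alpha-1)^2\norm y^2$, which is bounded away from $0$ for $\alpha\geq11/10$. Note that $\as\geq6/5$.

\begin{lemma}\label{lem:moments}
We have
\[
\E X^2=O(h/m),\qquad \E W=-p_2\norm y^2,\qquad \E W^2=2p_2+O(h/m^2),\qquad \E|W|^3=O(h/m^2).
\]
\end{lemma}

\begin{proof}
The first estimate follows from $X^2\leq k\sum_{j\in S}y_j^4$. The variable $Z$ is the sum of $y_jy_l$ over ordered pairs of distinct elements of $S$. Hence $\E Z=p_2(s^2-\norm y^2)$, which gives $\E W$.

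Write $\Sigma_{d_1\ldots d_l}$ for the sum of $y_{j_1}^{d_1}\cdots y_{j_l}^{d_l}$ over tuples of distinct indices in $[m]$. By inclusion--exclusion, it is a fixed polynomial in the power sums of $y$. Its degree in $s$ is at most the number $d$ of exponents equal to $1$, and every other power sum lies in $[-1,1]$. So it is $O(1+|s|^d)$. Moreover, $\Sigma_{22}=\norm y^4-\sum_jy_j^4=1+O(h)$. Using \eqref{eq:hfacts}, we obtain
\begin{align*}
\E Z^2&=2p_2\Sigma_{22}+4p_3\Sigma_{211}+p_4\Sigma_{1111}=2p_2+O(h/m^2),\\
qs\,\E[ZT]&=qs(2p_2\Sigma_{21}+p_3\Sigma_{111})=O(h/m^2),\\
\E(qsT)^2&\leq q^2s^2kp_1=O(h/m^2).
\end{align*}
These give $\E W^2$. Finally, $\E|Z|^3=O\bigl(p_2(\sum_j|y_j|^3)^2\bigr)=O(h/m^2)$ by Cauchy--Schwarz, and $\E|qsT|^3=O(h/m^2)$ because $qsT$ is bounded.
\end{proof}

Let $f_0(x)=\log(1+x)$, and let $f_\nu(x)=\frac2\nu\bigl((1+x)^{\nu/2}-1\bigr)$ for $\nu>0$. Away from $\as$, one step already determines the sign of the exponent.

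\begin{lemma}\label{lem:outside}
There is a constant $K_0$ such that $\gamma_\nu<0$ for $1\leq\alpha\leq\as-K_0/m$ and $\gamma_0>0$ for $\as+K_0/m\leq\alpha\leq2$.
\end{lemma}

\begin{proof}
In the first range we may assume $\nu\geq4$, by monotonicity in $\nu$, and we take $f=f_\nu$. In the second range we take $f=f_0$. Since $\kappa\geq1/k-1$, we have $1+\kappa X\geq1/k$. In both cases $f''$ is bounded on an interval containing $0$, $\kappa X$, and $\xi$. Taylor's theorem gives
\[
f(\xi)=f(\kappa X)+bW+O\bigl(|\kappa|X|W|+W^2\bigr).
\]
The term $f(\kappa X)$ has the sign of $\kappa$, and its absolute value is at least a constant times $|\kappa|X$. Since $\E X=p_1\norm y^2$, Lemma~\ref{lem:moments} and Cauchy--Schwarz give a constant $K$ such that
\[
\operatorname{sgn}(\kappa)\,\E f(\xi)\geq\frac{|\kappa|}{Km}-\frac{K|\kappa|}{m^{3/2}}-\frac K{m^2}.
\]
By \eqref{eq:xi}, if $K_0$ and $m$ are large, then $\kappa$ has the sign of $\alpha-\as$ and the right side is positive. The bound is uniform in $y$. In the first range, it says that $\E N(Qy)^{\nu/2}\leq\lambda N(y)^{\nu/2}$ for some $\lambda<1$. In the second, it says that $\E\log(N(Qy)/N(y))$ is bounded below by a positive number. Iterating proves the lemma.
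\end{proof}

In the next two lemmas, we fix any $K_0$ and assume $|\alpha-\as|\leq K_0/m$. Constants may now depend on $K_0$. In this window $\kappa=O(m^{-1})$ and $\rho=\kappa p_1-bp_2=O(m^{-2})$. Lemmas~\ref{lem:N} and~\ref{lem:moments} imply
\begin{equation}\label{eq:ximoments}
\E\xi=\rho+O(h/m^2),\qquad \E\xi^2=2b^2p_2+O(h/m^2),\qquad \E|\xi|^3=O(h/m^2).
\end{equation}
Here the cross term in $\E\xi^2$ is $O(m^{-2}\sqrt{h/m})$, which is $O(h/m^2)$ by \eqref{eq:hfacts}. The errors in \eqref{eq:ximoments} are as large as the main terms unless $h$ is small. The following lemma shows that the dynamics push $h$ down to order $1/m$.

\begin{lemma}\label{lem:drift}
There is a constant $K_1\geq1$ such that
\[
\E\left[(1+\xi)^{\nu/2}\bigl(h(Qy)-h\bigr)\right]\leq-\frac h{K_1m}+\frac{K_1}{m^2}.
\]
\end{lemma}

\begin{proof}
Write $h=A+B$ with $A=\sum_jy_j^4$ and $B=s^2/m$. Let $\delta_A$ and $\delta_B$ be the changes in these two expressions when $y$ is replaced by $Qy$. Then $h(Qy)=(A+\delta_A)(1+\xi)^{-2}+(B+\delta_B)(1+\xi)^{-1}$, so
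\begin{equation}\label{eq:hexpand}
(1+\xi)^{\nu/2}\bigl(h(Qy)-h\bigr)=\delta_A+\delta_B-(2A+B)\xi+O\bigl(\xi^2+|\xi\delta_A|+|\xi\delta_B|\bigr).
\end{equation}

Each column of the $S\times S$ block of $Q$ has one entry $1-\alpha-\alpha/k$ and $k-1$ entries $-\alpha/k$. At $\alpha=\as$, the squares of these entries sum to $1$, and $0<\as/k<1$. So each entry has absolute value less than $1$. By continuity, the sum $\phi$ of their fourth powers is bounded above by a constant less than $1$ throughout the window. Expanding the fourth powers gives
\[
\delta_A=-(1-\phi)\sum_{j\in S}y_j^4+O\Biggl(\sum_{\substack{j,l\in S\\j\neq l}}|y_j|^3|y_l|\Biggr).
\]
Since $\sum_j|y_j|^3\leq\sqrt h$ and $\sum_j|y_j|\leq\sqrt m$, we get
\[
\E\delta_A=-(1-\phi)p_1A+O(\sqrt h\,m^{-3/2}).
\]
Also $\delta_A=O(\sum_{j\in S}y_j^4)$, so $\E\delta_A^2=O(h/m)$. Next, $\delta_B=4\alpha T(\alpha T-s)/m$ and $\E T^2=O(m^{-1})$. Therefore
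\[
\E\delta_B=-4\alpha p_1B+O(m^{-2}),\qquad \E\delta_B^2=O(m^{-2}).
\]
Take expectations in \eqref{eq:hexpand}, using \eqref{eq:ximoments} and Cauchy--Schwarz. For some constant $K$, the result is at most $-h/(Km)+K\sqrt h\,m^{-3/2}+Km^{-2}$. The inequality $K\sqrt h\,m^{-3/2}\leq h/(2Km)+K^3/(2m^2)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:expansion}
Uniformly for $|\alpha-\as|\leq K_0/m$,
\[
\gamma_\nu=\frac{k+1}m\left(\alpha-\as-\frac{\chi_{k,\nu}}m\right)+O(m^{-3}).
\]
\end{lemma}

\begin{proof}
Put $\ell=\rho+(\nu/2-1)b^2p_2=O(m^{-2})$. A second-order Taylor expansion and \eqref{eq:ximoments} give
\begin{equation}\label{eq:ell}
\E f_\nu(\xi)=\ell+O(h/m^2).
\end{equation}
We first show that $2\gamma_\nu=\ell+O(m^{-3})$.

Suppose $\nu=0$. Iterating Lemma~\ref{lem:drift} gives $\limsup_t\E h(\Pi_ty)\leq K_1^2/m$. Summing \eqref{eq:ell} along the trajectory and applying Lemma~\ref{lem:dictionary}(b) proves the claim.

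Suppose $\nu>0$, and let $\lambda=1+\nu\ell/2$. By \eqref{eq:ell}, there is a constant $K_2$ such that $|\E(1+\xi)^{\nu/2}-\lambda|\leq K_2h/m^2$. Set $K_3=2K_1K_2$ and
\[
\Psi_\pm(y)=N(y)^{\nu/2}\left(1\pm\frac{K_3h(y)}m\right).
\]
For $m\geq4K_3$, the last factor lies in $[1/2,3/2]$. When $N(y)=1$,
\[
\Psi_\pm(Qy)=(1+\xi)^{\nu/2}\Psi_\pm(y)\pm\frac{K_3}m(1+\xi)^{\nu/2}\bigl(h(Qy)-h\bigr).
\]
Lemma~\ref{lem:drift} therefore gives
\[
\pm\bigl(\E\Psi_\pm(Qy)-\lambda\Psi_\pm(y)\bigr)\leq\frac{3K_2h}{2m^2}-\frac{2K_2h}{m^2}+\frac{K_1K_3}{m^3}\leq\frac{2K_1K_3}{m^3}\Psi_\pm(y).
\]
The inequality between the outer expressions holds for all $y\neq0$ by homogeneity, so it can be iterated. Both $\Psi_\pm(y)$ are comparable to $\norm y^\nu$, and for fixed $m$, $\norm{\Pi_t}^\nu$ is comparable to $\sum_j\norm{\Pi_te_j}^\nu$. It follows that $|e^{\nu\gamma_\nu}-\lambda|\leq2K_1K_3m^{-3}$, which proves the claim.

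It remains to expand $\ell$. Let $\beta=\alpha(3\alpha-2)/k$, whose value at $\as$ is $\beta_\star=8(k+1)/(k+3)^2$. In the window,
\[
b(1-q)=\beta+q\beta_\star(\as-1)+O(m^{-2}),\qquad \beta-a=\frac{2(k+1)}k(\alpha-\as)+O(m^{-2}).
\]
Since $b=\beta_\star+O(m^{-1})$ and $q=(k-1)/m+O(m^{-2})$, we obtain
\[
\frac\ell{p_1}=\frac{2(k+1)}k(\alpha-\as)+\frac{(k-1)\beta_\star}m\left[\as-1+\left(\frac\nu2-1\right)\beta_\star\right]+O(m^{-2}).
\]
The bracket equals $(k^2-6k-11+4(k+1)\nu)/(k+3)^2$. Multiplying by $p_1/2=k/(2m)$ gives the stated formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
For $\alpha\leq1$, the products $\Pi_t$ are bounded, and $\gamma_2<0$ by the proof of Theorem~\ref{thm:variance}. So $\gamma_\nu<0$ for every $\nu$. For $\alpha\geq2$, we have $\gamma_\nu\geq\gamma_0>0$ by \eqref{eq:det}. For $\alpha\in[1,2]$, take $K_0>|\chi_{k,\nu}|+1$ large enough for Lemma~\ref{lem:outside}. Use that lemma outside the window and Lemma~\ref{lem:expansion} inside it. For suitable $K$ and $m_0$, we find that $\gamma_\nu<0$ throughout the range in (a) and $\gamma_\nu>0$ throughout the range in (b). Now apply Lemma~\ref{lem:dictionary} and \eqref{eq:meanlimit}.
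\end{proof}

\section{The Convergence Threshold}

We now allow $k$ to depend on $m$ in any way. Recall that $\ac=\min\{2(k+1)/(k+3),\,m/k\}$.

\begin{theorem}\label{thm:threshold}
Let $2\leq k\leq m-1$.
\begin{enumerate}
\item[(a)] We have $\av>\ac-3/\sqrt m$. In particular, the process converges and $\E\Delta^{(t)}\to U$ whenever $0<\alpha\leq\max\{1,\ac-3/\sqrt m\}$.
\item[(b)] For every $\varepsilon>0$, there is an $m_0$ depending only on $\varepsilon$ such that the process diverges whenever $m\geq m_0$, $\alpha\geq\ac+\varepsilon$, and $C$ is nonadditive.
\end{enumerate}
\end{theorem}

The missing ingredient is the instability above $m/k$. Growth of the expectation is not enough, since it could be caused by rare trajectories.

\begin{lemma}\label{lem:dense}
Fix $\varepsilon\in(0,1)$. If $m$ is sufficiently large in terms of $\varepsilon$ and $m/k+\varepsilon\leq\alpha\leq2$, then $\gamma_0>0$.
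\end{lemma}

\begin{proof}
The hypothesis gives $p_1>1/2$ and $\vartheta:=2\alpha p_1-1\in[1+\varepsilon,3]$. Write $s'=s(Qy)$ and $T_0=\sum_{j\in S}(y_j-s/m)$. By \eqref{eq:step}, we have $T^2\leq(s^2+s'^2)/2$. Together with the eigenvalues of $Q$, this shows that
\begin{equation}\label{eq:dense}
s'=-\vartheta s-2\alpha T_0,\qquad \varepsilon^2\norm y^2\leq\norm{Qy}^2\leq\norm y^2+\frac8m(s^2+s'^2).
\end{equation}

\emph{Case 1: $1-p_1\leq\varepsilon^3/2048$.} Consider the cone of vectors with $m\norm y^2\leq32s^2/\varepsilon$, which contains $\one$. For $y$ in this cone, Cauchy--Schwarz on the complement of $S$ gives
\[
|T_0|\leq\sqrt{m-k}\,\norm y\leq\varepsilon|s|/8.
\]
Hence $|s'|\geq(1+\varepsilon/2)|s|$, and
\[
m\norm{Qy}^2\leq\left(\frac{32}{\varepsilon(1+\varepsilon)}+16\right)s'^2\leq\frac{32}\varepsilon s'^2.
\]
The cone is thus invariant under every $Q^S$, and $\gamma_0\geq\log(1+\varepsilon/2)$.

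\emph{Case 2: $1-p_1>\varepsilon^3/2048$.} In this case $K$ denotes a large constant that depends only on $\varepsilon$ and may change between formulas. Since $1-q>1-p_1$,
\begin{equation}\label{eq:T0}
\E T_0=0,\qquad \E T_0^2=p_1(1-q)\left(\norm y^2-\frac{s^2}m\right)\geq\frac1K\left(\norm y^2-\frac{s^2}m\right).
\end{equation}
We also have $\E T_0^6\leq41\norm y^6$. Indeed, by \cite[Theorem~4]{Hoeffding}, the expectation of a convex function of a sample sum does not decrease when we pass to sampling with replacement. The resulting $k$ summands are independent and centered, and their $d$-th absolute moments are at most $\norm y^d/m$ for $d\geq2$. Expanding the sixth power gives the bound $(1+15+10+15)\norm y^6$.

For $\delta\in(0,1)$ to be chosen, define
\[
N_\delta(y)=\norm y^2+\delta^2s^2,\qquad u(y)=\norm y^2/N_\delta(y).
\]
Normalize $N_\delta(y)=1$, and put $u=u(y)$, $\sigma=\delta s$, and $\tau=2\alpha\delta T_0$. Then $u+\sigma^2=1$ and
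\[
\E\tau=0,\qquad \E\tau^2\geq K^{-1}(\delta^2u-\sigma^2/m),\qquad \E\tau^{2d}\leq K(\delta^2u)^d\quad(d=1,2,3).
\]
Let $H=u+\delta^2s'^2=u+(\vartheta\sigma+\tau)^2$. We will show that $\E H^{-1}$ is uniformly smaller than $1$.

Since $\sigma^2\leq2(\vartheta\sigma+\tau)^2+2\tau^2$ and $H\geq u$, we have $H^{-1}\leq2(1+\tau^2/u)$. Write $H=H_0+H_1$, where
\[
H_0=1+(\vartheta^2-1)\sigma^2\in[1,9],\qquad H_1=2\vartheta\sigma\tau+\tau^2.
\]
Then
\[
\frac1H=\frac1{H_0}-\frac{H_1}{H_0^2}+\frac{H_1^2}{H_0^2H}.
\]
The first term is at most $1-2\varepsilon\sigma^2/9$. The second has mean at most $-\E\tau^2/81$. The third is at most $K(\sigma^2\tau^2+\tau^4)(1+\tau^2/u)$. Consequently,
\[
\E H^{-1}\leq1-\frac{\sigma^2+\delta^2u}K+K\left(\delta^2+\frac1m\right)\sigma^2+K\delta^4u.
\]
Choose $\delta$ small in terms of $\varepsilon$, and then take $m$ large. Since $u+\sigma^2=1$, we obtain
\begin{equation}\label{eq:H}
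\E H^{-1}\leq1-\varepsilon_0
\end{equation}
for all normalized $y$, where $\varepsilon_0\in(0,1)$ depends only on $\varepsilon$.

By \eqref{eq:dense}, $\norm{Qy}^2\leq u+v$, where $v=8(1+H)/(m\delta^2)$. The function $x\mapsto x/(x+\delta^2s'^2)$ is nondecreasing, so $u(Qy)\leq(u+v)/(H+v)\leq(u+v)/H$. Thus
\[
\E u(Qy)\leq(1-\varepsilon_0)u+\frac{16}{m\delta^2},\qquad\text{and hence}\qquad \limsup_{t\to\infty}\E u(\Pi_ty)\leq\frac{16}{\varepsilon_0m\delta^2}.
\]
On the other hand, \eqref{eq:dense} and the concavity of the logarithm give
\[
\log N_\delta(Qy)\geq\log H+\log\left(\frac uH\varepsilon^2+1-\frac uH\right)\geq\log H-\frac{2u}H\log\frac1\varepsilon.
\]
By \eqref{eq:H} and Jensen's inequality, the right side has mean at least $\varepsilon_0-2u\log(1/\varepsilon)$. Summing along the trajectory yields
\[
2\gamma_0\geq\varepsilon_0-\frac{32\log(1/\varepsilon)}{\varepsilon_0m\delta^2},
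\]
which is positive for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $d=3/\sqrt m$ and $\alpha=\ac-d$. Since $\av>1$, we may assume $\alpha>1$. Rearranging the definition of $F$ gives
\[
\frac{kF(\alpha)}q=(k+3)(\as-\alpha)\left(\frac1q-\alpha\right)-(3\alpha-2)(\alpha-1).
\]
We have $\as-\alpha\geq d$, $1/q>m/k\geq\alpha+d$, and $\alpha+d<2$. Therefore
\[
(k+3)\left(\frac1q-\alpha\right)\geq m-k\alpha\geq\frac{md}{\alpha+d}\geq\frac{md}2.
\]
It follows that $kF(\alpha)/q\geq md^2/2-4>0$. Since $\alpha<1/q$, this forces $\alpha<\av$. The rest of (a) follows from Theorem~\ref{thm:variance}.

(b) We may assume $\varepsilon<1$. If $\alpha\geq2$ or $\alpha\geq m/k+\varepsilon$, then $\gamma_0>0$ for large $m$ by \eqref{eq:det} or Lemma~\ref{lem:dense}, and Lemma~\ref{lem:dictionary}(c) applies. Otherwise $\as+\varepsilon\leq\alpha<2$. Since $2-\as=4/(k+3)$, this implies $k<4/\varepsilon$. Apply Theorem~\ref{thm:window}(b) with $\nu=0$ to each of these finitely many values of $k$.
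\end{proof}

\section{Worked Example}

The main example in \cite{CD} has $m=19$ and $k=3$, so $q=1/9$ and $r=8/27$. The equation $F(\alpha)=0$ becomes $3\alpha^2-57\alpha+70=0$, and
\[
\av=\frac{57-\sqrt{2409}}6\approx1.3197.
\]
This nearly doubles the range $\alpha<2/3$. At the step size $\alpha=0.02$ used there, the total stationary variance is about $9.34\times10^{-4}\norm\Gamma^2$.

Now keep $k=3$, let $m$ grow, and take $C$ nonadditive. We have $\as=4/3$ and $\chi_{3,\nu}=(10-8\nu)/27$. Up to errors of order $m^{-2}$, the stationary law loses its second moment at $\frac43-\frac{2}{9m}$ and its first moment at $\frac43+\frac2{27m}$. Divergence begins at $\frac43+\frac{10}{27m}$.

The correction term also settles what happens at $\alpha=\as$ itself. The sign of $\chi_{k,0}$ is the sign of $11+6k-k^2$. So for fixed $k$ and large $m$, the process at this step size converges if $2\leq k\leq7$ and diverges if $k\geq8$.

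\section{Limitations}

The threshold for finite variance is exact, but the threshold for convergence in distribution is asymptotic in $m$. We have not shown that $\gamma_0$ changes sign only once in the narrow interval left open by our theorems, and we have not computed the constants $m_0$.

The nonadditivity hypothesis cannot be dropped from the negative results. If $\Gamma=0$, then \eqref{eq:z} shows that every update fixes $U$.

The excluded cases $k=1$ and $k=m$ are elementary. For $k=1$, an update multiplies $y_j-c_j/2$ by $1-2\alpha$ in the chosen coordinate. For $k=m$, the recursion is deterministic, with multipliers $1-\alpha$ and $1-2\alpha$. In both cases, for $n\geq2$, the process converges exactly when $\alpha<1=\ac$.

\section{Conclusion}

The convergence theorem of Connor and Defant, including its formula for the mean, holds for every step size in $(0,1]$. For $2\leq k\leq m-1$, it continues into the range where each update overshoots. For large $m$ and nonadditive competencies, it holds up to $\min\{2(k+1)/(k+3),\,m/k\}+o(1)$, and beyond that point the memory grows exponentially with probability one.

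\end{document}
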